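\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Hq}{\mathbb H}
\newcommand{\X}{\mathcal X}
\newcommand{\qi}{\mathbf i}
\newcommand{\qj}{\mathbf j}
\newcommand{\qk}{\mathbf k}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Essential Uniqueness of Order-Specified Quaternion CP Decomposition:\\ Sharp Kruskal-Type Conditions and Generic Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order-specified quaternion CP decomposition (OS-QCP) expresses a tensor through quaternion factor matrices multiplied in a prescribed order. Miao et al.\ proved that a third-order decomposition with $R$ components is essentially unique if one slice has rank $R$ and the ratios of two rows of the middle factor have distinct real parts. This paper gives criteria that need neither assumption. We introduce two-sided independence for the columns of a middle factor and prove a subset rank criterion of Lovitz--Petrov type for tensors with three or more modes. With three modes, it gives uniqueness whenever $k_A+k_B+k_C\ge 2R+2$, where $k_A,k_B,k_C$ are the right, two-sided, and left Kruskal ranks of the factors. The constant cannot be lowered. A second criterion, based on the ranks of contractions, is necessary and sufficient when an outer factor has full column rank. Finally, for $n\times n\times n$ tensors with $n\ge4$, almost every choice of factors is essentially unique if $R\le n^3/(3n-2)-1$, and almost none is if $R>n^3/(3n-2)$. The earlier condition requires $R\le n$.
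\end{abstract}

\section{Introduction}

The CP decomposition owes much of its usefulness to the fact that its components are often determined by the tensor \cite{KB}. For real and complex tensors, the basic guarantee is Kruskal's theorem \cite{Kruskal}, whose bound is sharp \cite{Derksen}. It has been extended in two directions. Jiang and Sidiropoulos \cite{JS}, Domanov and De Lathauwer \cite{DD}, and Gubkin \cite{Gubkin} use the ranks of linear combinations of rank-one matrices. Lovitz and Petrov \cite{LP} use the ranks of subsets of the factor columns.

Quaternion tensors encode color and polarization data, and CP models for them have appeared only recently. Flamant et al.\ \cite{FLMZ} studied a model with quaternion outer factors and a real middle factor, and obtained a Kruskal-type condition for it. Miao et al.\ \cite{Miao} allowed all three factors to be quaternion-valued. In the multiplication order $123$, their OS-QCP model reads
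\begin{equation}\label{eq:model}
x_{ijk}=\sum_{r=1}^R a_{ir}b_{jr}c_{kr},\qquad
A\in\Hq^{I\times R},\quad B\in\Hq^{J\times R},\quad C\in\Hq^{K\times R}.
\end{equation}
Their uniqueness theorem \cite[Theorem 1]{Miao} assumes that, for some $j_0$ and $j_1$,
\begin{equation}\label{eq:old}
\rank\,[x_{ij_0k}]_{i,k}=R
\quad\text{and}\quad
\operatorname{Re}\bigl(b_{j_1r}b_{j_0r}^{-1}\bigr),\ r=1,\dots,R,\ \text{are pairwise distinct.}
\end{equation}
This condition uses only two slices and forces $R\le\min\{I,K\}$. Through the complex representation, \eqref{eq:model} is also a structured block term decomposition of the kind studied in \cite{DL,DVED,Yang}. To the best of our knowledge, no Kruskal-type theorem is available for a quaternion-valued middle factor.

The difficulty lies in that factor, whose columns can be rescaled from both sides. Its left and right Kruskal ranks do not control uniqueness. We work with two-sided independence, which respects this scaling. Its independent sets do not form a matroid, so the argument of \cite{LP} does not carry over.

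The contributions of this paper are the following.
\begin{itemize}
\item We prove a subset rank criterion for OS-QCP (Theorem~\ref{thm:main}) and extend it to any number $N\ge3$ of modes (Theorem~\ref{thm:N}). It strictly contains \eqref{eq:old} and yields a sharp quaternion version of Kruskal's theorem. When both outer factors have full column rank, it is necessary and sufficient and can be checked with $4\times4$ singular value decompositions.
\item We prove a criterion based on contractions (Theorem~\ref{thm:contr}), which is necessary and sufficient when one outer factor has full column rank. For $n\times n\times n$ tensors with $n\ge4$, it holds for almost all factors when $2\le R\le 2n-1-\sqrt n$.
\item For $I,K\ge2$ and $J\ge3$, we show that nondefectivity of ordinary CP with $R+1$ components implies generic uniqueness of OS-QCP with $R$ components (Theorem~\ref{thm:gen}). For $n\times n\times n$ tensors with $n\ge4$, this decides generic uniqueness for every $R$ except $R=\lfloor n^3/(3n-2)\rfloor$.
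\end{itemize}

Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:ranks} and~\ref{sec:contr} establish the two deterministic criteria. Section~\ref{sec:gen} treats generic factors, and Section~\ref{sec:concl} lists the questions that remain.

\section{Notation and Preliminaries}\label{sec:prelim}

Table~\ref{tab} collects the main symbols. We omit the dots that mark quaternions in \cite{Miao}.

\begin{table}[h]
\centering
\caption{Symbols.}\label{tab}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\Hq$; $\qi,\qj,\qk$ & the quaternions and their imaginary units\\
$[R]$ & the set $\{1,\dots,R\}$\\
$a_r,b_r,c_r$ & the $r$th columns of $A,B,C$\\
$a\circ b\circ c$ & the tensor with entries $a_ib_jc_k$, multiplied in this order\\
$d_A(S),d_B(S),d_C(S)$ & right, two-sided, and left ranks of the columns indexed by $S$\\
$k_A,k_B,k_C$ & the corresponding Kruskal ranks\\
\bottomrule
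\end{tabular}
\end{table}

We use standard linear algebra over $\Hq$ \cite{Zhang}. The rank of a matrix is the dimension of the right span of its columns, and also of the left span of its rows. It is subadditive and is unchanged by multiplication by a nonzero scalar. Right-linear maps on columns are given by left matrix multiplication, and left-linear maps on rows by right matrix multiplication.

Relabeling the modes turns any prescribed order into $123$. All results therefore hold for each of the six orders, with $A,B,C$ read as the first, middle, and last factors of the product. We write \eqref{eq:model} as
\begin{equation}\label{eq:dec}
\X=\sum_{r=1}^R a_r\circ b_r\circ c_r ,
\end{equation}
and assume that all columns are nonzero. A component is unchanged by the \emph{scaling} $(a,b,c)\mapsto(au,\,u^{-1}bv,\,v^{-1}c)$, where $u,v\in\Hq\setminus\{0\}$.

\begin{definition}[Essential uniqueness]
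The representation \eqref{eq:dec} is \emph{essentially unique} if every representation of $\X$ in the same multiplication order with at most $R$ nonzero components is obtained from it by permutation and scaling.
\end{definition}

Thus essential uniqueness means that the OS-QCP rank equals $R$ and that the decomposition is essentially unique in the sense of \cite{Miao}. By the next lemma, it suffices to compare components as tensors.

\begin{lemma}[Equal components]\label{lem:equal}
If $a\circ b\circ c=a'\circ b'\circ c'\neq0$, then the two triples differ by a scaling.
\end{lemma}

\begin{proof}
The mode-1 fibers span $a\Hq$ on the right, so $a'=au$. The mode-3 fibers span $\Hq c$ on the left, so $c'=v^{-1}c$. Then $a_i(ub'_jv^{-1}-b_j)c_k=0$ for all $i,j,k$, which gives $b'=u^{-1}bv$.
\end{proof}

\section{Essential Uniqueness from Factor Ranks}\label{sec:ranks}

This section introduces two-sided independence, states the main criterion with its consequences, and then proves it.

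\subsection{Two-Sided Independence}

\begin{definition}[Two-sided independence and factor ranks]
Nonzero vectors $b_r\in\Hq^J$, $r\in T$, are \emph{two-sided independent} if
\[
\sum_{r\in T}u_rb_rv_r=0\quad(u_r,v_r\in\Hq)\qquad\Longrightarrow\qquad u_rv_r=0\ \text{ for all } r\in T .
\]
For $S\subseteq[R]$, let $d_A(S)$, $d_B(S)$, and $d_C(S)$ be the largest sizes of subsets of $S$ that index right independent columns of $A$, two-sided independent columns of $B$, and left independent columns of $C$, respectively. Let $k_A$, $k_B$, and $k_C$ be the largest integers $k\le R$ such that any $k$ columns of the respective factor are independent in the respective sense.
\end{definition}

These quantities are invariant under scaling, and $d_A,d_B,d_C$ are nondecreasing in $S$. Two-sided independence implies both left and right independence. We say that $A$ or $C$ has \emph{full column rank} if $d_A([R])=R$ or $d_C([R])=R$, respectively.

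The following tests are explicit. Let $\beta_r\in\R^{J\times4}$ contain the real coordinates of $b_r/\|b_r\|$. Let $\sigma_1\ge\dots\ge\sigma_4$ be the singular values of $\beta_r^T\beta_s$, and put
\[
\mu_{rs}=\sigma_1+\sigma_2+\sigma_3+\operatorname{sgn}\bigl(\det\beta_r^T\beta_s\bigr)\,\sigma_4 .
\]

\begin{proposition}[Tests for two-sided independence]\label{prop:tests}
Each of the following conditions implies that the vectors $b_r$, $r\in T$, are two-sided independent.
\begin{enumerate}
\item[(i)] The column spaces of the matrices $\beta_r$ form a direct sum in $\R^J$.
\item[(ii)] The matrix indexed by $T$ with diagonal entries $1$ and off-diagonal entries $-\mu_{rs}$ is positive definite. For $T=\{r,s\}$ this means $\mu_{rs}<1$, and it is then also necessary.
\item[(iii)] $|T|\le J$ and $b_r=(1,\lambda_r,\dots,\lambda_r^{J-1})^T$, where the pairs $(\operatorname{Re}\lambda_r,|\lambda_r|)$ are distinct.
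\end{enumerate}
\end{proposition}

\begin{proof}
The maps $q\mapsto uqv$ with $|u|=|v|=1$ are exactly the rotations of $\R^4$ \cite[Chapter 4]{CS}. Hence the possible coordinate matrices of $u_rb_rv_r$ are $t_r\beta_rO_r$ with $t_r\ge0$ and $O_r\in SO(4)$. This proves (i).

For (ii), the Procrustes formula \cite{Umeyama} gives $\mu_{rs}=\max_{O\in SO(4)}\tr(\beta_r^T\beta_sO)$. Since $SO(4)$ is closed under negation,
\[
\Bigl\|\sum_r t_r\beta_rO_r\Bigr\|_F^2\ \ge\ \sum_r t_r^2-\sum_{r\ne s}\mu_{rs}t_rt_s ,
\]
which proves sufficiency. By the Cauchy--Schwarz inequality, $\mu_{rs}\le1$, and equality means $\beta_r=\beta_sO$ for some $O\in SO(4)$. In that case $b_r$ and $b_s$ are two-sided dependent.

Part (iii) is essentially Lam's theorem on Vandermonde matrices \cite{Lam}. We argue by induction on $n=|T|$, the case $n=1$ being clear. Suppose that $\sum_{r=1}^n u_r\lambda_r^pv_r=0$ for $0\le p<n$. We may assume that every $u_rv_r$ is nonzero, since otherwise the induction hypothesis applies. Put $\nu_r=u_r\lambda_ru_r^{-1}$ and $w_r=u_rv_r$, so that $\sum_r\nu_r^pw_r=0$. The $\nu_r$ are distinct, because conjugation preserves real part and modulus. Subtracting $\nu_n$ times equation $p$ from equation $p+1$ gives
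\[
\sum_{r<n}(\nu_r-\nu_n)\,u_r\,\lambda_r^p\,v_r=0,\qquad 0\le p<n-1 .
\]
This contradicts the induction hypothesis.
\end{proof}

By (i), $d_B(S)$ is the ordinary rank when $B$ is real. In general it behaves differently.

\begin{example}[Failure of the matroid exchange property]\label{ex:matroid}
Let
\[
b_1=(1,\qi,1,\qi)^T,\qquad b_2=(1,\qi,2,2\qi)^T,\qquad b_3=(1,\qi,1,\qj)^T .
\]
In a relation $\sum u_rb_rv_r=0$, subtracting the first two coordinates from the last two gives $u_2(1,\qi)v_2+u_3(0,\qj-\qi)v_3=0$. Hence $u_2v_2=0$, then $u_3v_3=0$, and finally $u_1v_1=0$. So these three vectors are two-sided independent. However, $(1,\qj)=u(1,\qi)u^{-1}$ for $u=\qi+\qj$. Each of the three is therefore a two-sided combination of the independent pair $(1,\qi,0,0)^T$, $(0,0,1,\qi)^T$, and none can be added to that pair.
\end{example}

\subsection{The Subset Rank Criterion}

\begin{theorem}[Subset rank criterion]\label{thm:main}
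Suppose that the factors in \eqref{eq:dec} satisfy
\begin{equation}\label{eq:main}
d_A(S)+d_B(S)+d_C(S)\ \ge\ 2|S|+2\qquad\text{for every } S\subseteq[R]\text{ with }|S|\ge2 .
\end{equation}
Then $\X$ has OS-QCP rank $R$, and \eqref{eq:dec} is essentially unique.
\end{theorem}

The proof is given in Section~\ref{sec:proof}. We first derive two consequences.

\begin{corollary}[Sharp quaternion Kruskal theorem]\label{cor:kruskal}
If $k_A+k_B+k_C\ge2R+2$, then \eqref{eq:dec} is essentially unique. Conversely, for all integers $2\le k_1,k_2,k_3\le R$ with sum $2R+1$, there is a representation with $(k_A,k_B,k_C)=(k_1,k_2,k_3)$ that is not essentially unique.
\end{corollary}

\begin{proof}
Let $s=|S|\ge2$. The left side of \eqref{eq:main} is at least $\min\{k_A,s\}+\min\{k_B,s\}+\min\{k_C,s\}$. Each Kruskal rank is at most $R$, so each is at least $2$. If two of them are at least $s$, the sum is at least $2s+2$. Otherwise at most one of them is truncated, by at most $R-s$, and the sum is at least $R+s+2\ge2s+2$.

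For the converse we adapt Derksen's construction \cite{Derksen}. Take any $2R$ quaternions $\lambda_r$ with distinct pairs $(\operatorname{Re}\lambda_r,|\lambda_r|)$. The $2R-1$ equations $\sum_r\lambda_r^pw_r=0$, $0\le p\le2R-2$, have a nonzero solution. By Proposition~\ref{prop:tests}(iii), every $w_r$ is nonzero. Put
\[
a_r=(\lambda_r^{p})_{0\le p<k_1},\qquad b_r=(\lambda_r^{p})_{0\le p<k_2},\qquad c_r=(\lambda_r^{p}w_r)_{0\le p<k_3}.
\]
Then $\sum_{r=1}^{2R}a_r\circ b_r\circ c_r=0$. Moving $R$ terms to the other side gives two representations of one tensor. By Proposition~\ref{prop:tests}(iii), both have the required Kruskal ranks, and no two of the $b_r$ differ by a scaling.
\end{proof}

For instance, three $n\times R$ Vandermonde factors as in Proposition~\ref{prop:tests}(iii) give an essentially unique decomposition for $2\le R\le(3n-2)/2$.

\begin{corollary}[Outer factors of full column rank]\label{cor:iff}
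Let $R\ge2$, and let $A$ and $C$ have full column rank. Then \eqref{eq:dec} is essentially unique if and only if $\mu_{rs}<1$ for all $r\ne s$.
\end{corollary}

\begin{proof}
The condition means $k_B\ge2$, so it is sufficient by Corollary~\ref{cor:kruskal}. If it fails, we may permute and scale so that $b_1=b_2=b$. For every real $t$,
\[
a_1\circ b\circ c_1+a_2\circ b\circ c_2=(a_1+ta_2)\circ b\circ c_1+a_2\circ b\circ(c_2-tc_1).
\]
The first component on the right takes infinitely many values, so uniqueness fails.
\end{proof}

\begin{remark}[Relation to earlier criteria]
Condition \eqref{eq:old} is a special case. A slice of rank $R$ forces $A$ and $C$ to have full column rank. Moreover, $b_s=ub_rv$ implies $b_{j_1s}b_{j_0s}^{-1}=u\,(b_{j_1r}b_{j_0r}^{-1})\,u^{-1}$, so distinct real parts force $k_B\ge2$.

For real $B$, Corollary~\ref{cor:kruskal} involves the same ranks as the Kruskal-type condition in \cite[Theorem 4.9]{FLMZ}, but it also excludes competing representations with a nonreal middle factor. For real $A$, $B$, and $C$, condition \eqref{eq:main} is that of \cite[Theorem 2]{LP}.
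\end{remark}

\begin{example}[One-sided ranks and pairs of slices do not decide uniqueness]
Let $A$ and $C$ be $2\times2$ identity matrices. The columns $b_1=(1,\qi)^T$ and $b_2=(1,\qj)^T$ are both left and right independent. They are two-sided dependent by Example~\ref{ex:matroid}, so the decomposition is not essentially unique.

Now take $b_1=(1,\qi,\qj,\qk)^T$ and $b_2=(1,\qi,\qj,-\qk)^T$. Then $\beta_1^T\beta_2=\frac14\operatorname{diag}(1,1,1,-1)$ and $\mu_{12}=\frac12$, so the decomposition is essentially unique. Deleting any one of the four slices gives $\mu_{12}=1$ and destroys uniqueness. In particular, \eqref{eq:old} fails for every $j_0$ and $j_1$.
\end{example}

\subsection{Proof of the Subset Rank Criterion}\label{sec:proof}

Call a nonempty vanishing sum of nonzero components \emph{minimal} if no nonempty proper subsum vanishes. As in \cite{LP}, uniqueness will follow from a rank inequality for minimal sums. We prove that inequality by merging groups of components, using linear algebra only in the two outer modes. The merging is related to the Dilworth truncation, which also underlies Sivan's proof of the real theorem \cite{Sivan}. The first lemma is a form of Edmonds' matroid partition theorem \cite{Edmonds}, and we include the usual uncrossing proof.

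Given right subspaces $U_l\subseteq\Hq^{I}$ and left subspaces $V_l\subseteq\Hq^{1\times K}$, define
\[
\delta(L)=\sum_{l\in L}\bigl(\dim U_l+\dim V_l\bigr)-\dim\sum_{l\in L}U_l-\dim\sum_{l\in L}V_l .
\]

\begin{lemma}[Separation]\label{lem:sep}
Let $U_l,V_l$ be given for $0\le l\le m$, and suppose that $\delta(L\cup\{0\})\le|L|$ for all $L\subseteq[m]$. Then there are $\Phi\in\Hq^{I\times I}$ and $\Psi\in\Hq^{K\times K}$ such that $\Phi$ fixes $U_0$ pointwise, right multiplication by $\Psi$ fixes $V_0$ pointwise, and for every $l\in[m]$ either $\Phi U_l=0$ or $V_l\Psi=0$.
\end{lemma}

\begin{proof}
We first prove a claim. Let $f$ and $g$ be integer-valued supermodular functions on the subsets of $[m]$ with $f(L)+g(L)\le|L|$ for all $L$. Then there is a partition $[m]=L_A\sqcup L_C$ with $f(L_A)+g(L_C)\le0$.

The case $m=0$ is clear. For $m\ge1$, it suffices by induction to show that one of the pairs $(f(\cdot\cup\{m\}),g)$ and $(f,g(\cdot\cup\{m\}))$ satisfies the hypothesis on $[m-1]$. If neither does, there are $L_1,L_2\subseteq[m-1]$ with
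\[
f(L_1\cup\{m\})+g(L_1)\ge|L_1|+1,\qquad f(L_2)+g(L_2\cup\{m\})\ge|L_2|+1 .
\]
Adding these inequalities and using supermodularity gives
\[
|L_1|+|L_2|+2\le(f+g)(L_1\cup L_2\cup\{m\})+(f+g)(L_1\cap L_2)\le|L_1|+|L_2|+1 ,
\]
a contradiction. This proves the claim.

Now let $f(L)=\sum_{l\in L\cup\{0\}}\dim U_l-\dim\sum_{l\in L\cup\{0\}}U_l$, and define $g$ in the same way from the $V_l$. Both functions are nonnegative and supermodular, and $f(L)+g(L)=\delta(L\cup\{0\})$. The claim gives $f(L_A)=g(L_C)=0$. Hence $U_0\cap\sum_{l\in L_A}U_l=0$ and $V_0\cap\sum_{l\in L_C}V_l=0$. Take $\Phi$ and $\Psi$ to be projections onto $U_0$ and $V_0$ that annihilate these two sums.
\end{proof}

\begin{lemma}[Rank inequality for minimal sums]\label{lem:split}
If $\sum_{r\in E}a_r\circ b_r\circ c_r=0$ is a minimal vanishing sum, then
\[
d_A(E)+d_B(E)+d_C(E)\le|E|+1 .
\]
\end{lemma}

\begin{proof}
Let $T\subseteq E$ index $d_B(E)$ two-sided independent columns, and put $P=E\setminus T$. For nonempty $Q\subseteq E$, let $h(Q)=d_A(Q)+d_C(Q)-1$. Call $Q$ \emph{dense} if $|Q\cap P|\ge h(Q)$. The assertion is that $E$ is dense.

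Every singleton in $P$ is dense. We can therefore choose pairwise disjoint dense sets $Q_1,\dots,Q_m$ whose union contains $P$, with $m\ge0$ as small as possible and, subject to this, with the union as large as possible. Let $U_l$ be the right span of the $a_r$, and $V_l$ the left span of the $c_r^T$, for $r\in Q_l$. Writing $Q_L=\bigcup_{l\in L}Q_l$, we have for nonempty $L$ that
\begin{equation}\label{eq:h}
h(Q_L)=\sum_{l\in L}h(Q_l)+|L|-1-\delta(L).
\end{equation}

\emph{Step 1: the sets $Q_l$ cover $E$.} Suppose that $t$ lies in none of them. Then $t\in T$. Put $Q_0=\{t\}$ and define $U_0,V_0$ as above, so that $h(Q_0)=1$ and \eqref{eq:h} also holds for index sets containing $0$. For nonempty $L\subseteq[m]$, the set $Q_{L\cup\{0\}}$ is not dense. Otherwise, using it in place of the $Q_l$ with $l\in L$ would either reduce $m$, or keep $m$ and enlarge the union. By \eqref{eq:h} and the density of the $Q_l$,
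\[
|Q_L\cap P|+1\le h(Q_{L\cup\{0\}})\le|Q_L\cap P|+1+|L|-\delta(L\cup\{0\}).
\]
Thus $\delta(L\cup\{0\})\le|L|$, and this also holds for $L=\emptyset$.

Take $\Phi$ and $\Psi$ from Lemma~\ref{lem:sep}, and choose $i,k$ with $a_{it}\ne0$ and $c_{kt}\ne0$. Multiply the vanishing sum by $\Phi$ from the left in the first mode and by $\Psi$ from the right in the last mode. The fiber at $(i,k)$ gives
\[
\sum_{r\in E}(\Phi a_r)_i\;b_r\;(c_r^T\Psi)_k=0 .
\]
All terms with $r\in Q_1\cup\dots\cup Q_m$ vanish, and this union contains $P$. The term with $r=t$ is $a_{it}b_tc_{kt}\neq0$. This contradicts the two-sided independence of the columns indexed by $T$.

\emph{Step 2: $m=1$.} By Step 1, $m\ge1$. Suppose that $m\ge2$. For $L\subseteq[m]$ with $|L|\ge2$, the set $Q_L$ is not dense, by the minimality of $m$. Then \eqref{eq:h} gives $\delta(L)\le|L|-2$. So Lemma~\ref{lem:sep} applies with $m$ in the role of the index $0$. The resulting $\Phi$ and $\Psi$ fix the components indexed by $Q_m$ and annihilate all the others. Hence the subsum over $Q_m$ vanishes, which contradicts minimality.

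It follows that $E=Q_1$ is dense.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a second representation of $\X$ with $R'\le R$ nonzero components. Subtract it from \eqref{eq:dec}, and partition the $R+R'$ terms into minimal vanishing sums.

Suppose that one part contains the original components indexed by $S$ and $p\le|S|$ components of the second representation. Lemma~\ref{lem:split} and monotonicity give
\[
d_A(S)+d_B(S)+d_C(S)\le|S|+p+1\le2|S|+1 .
\]
By \eqref{eq:main}, $|S|\le1$. Every part has at least two terms, so $|S|=p=1$.

Each part therefore either consists of one term from each representation, or contains strictly more terms from the second than from the first. Since $R'\le R$, all parts are of the first kind. The two representations have the same components, and Lemma~\ref{lem:equal} completes the proof.
\end{proof}

\subsection{Tensors with More Than Three Modes}

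Let $N\ge3$, and let
\[
\X=\sum_{r=1}^R a_r^{(1)}\circ\cdots\circ a_r^{(N)}
\]
have nonzero quaternion columns, with entries multiplied in the displayed order. Let $d_1(S)$ be the right rank of the first factor on $S$, and $d_N(S)$ the left rank of the last. For $1<n<N$, define $d_n(S)$ by two-sided independence.

\begin{theorem}[Subset rank criterion with $N$ modes]\label{thm:N}
Suppose that $\sum_{n=1}^Nd_n(S)\ge2|S|+N-1$ for every $S\subseteq[R]$ with $|S|\ge2$. Then every representation of $\X$ in the same multiplication order with at most $R$ nonzero components has the same components, up to permutation.
\end{theorem}

\begin{proof}
By the argument for Theorem~\ref{thm:main}, it suffices to show that a minimal vanishing sum indexed by $E$ satisfies $\sum_nd_n(E)\le|E|+N-2$. For $N=3$ this is Lemma~\ref{lem:split}.

Let $N\ge4$. Let $z_r$ be the vectorization of $a_r^{(1)}\circ a_r^{(2)}$, and $w_r$ that of the product of the remaining factors. Let $\rho$ be the rank of the matrix $Z=[z_r]_{r\in E}$. Regarding the first two modes as one, we obtain by induction
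\[
\rho+\sum_{n\ge3}d_n(E)\le|E|+N-3 .
\]
It remains to show that $d_1(E)+d_2(E)\le\rho+1$.

Let the columns of $\Gamma$ be a basis of the right kernel of $Z$, and let $g_r^T$, $r\in E$, be its rows. Then $\sum_ra_r^{(1)}\circ a_r^{(2)}\circ g_r=0$. Since $\sum_rz_rw_r^T=0$, there is a matrix $M$ with $w_r^T=g_r^TM$ for all $r$. Hence every $g_r$ is nonzero, and any vanishing subsum of the new sum yields one of the original sum. The new sum is therefore minimal. The $g_r$ have left rank $|E|-\rho$, so Lemma~\ref{lem:split} gives $d_1(E)+d_2(E)+|E|-\rho\le|E|+1$.
\end{proof}

\section{Essential Uniqueness from Contractions}\label{sec:contr}

For $n\times n\times n$ tensors and $R\ge2$, condition \eqref{eq:main} requires $R\le(3n-2)/2$. We can go further by considering the factors jointly. For a row vector $x\in\Hq^{1\times I}$, define
\[
\X(x)=\sum_{i=1}^I x_i\,\X(i,:,:)=\sum_{r=1}^R(xa_r)\,b_rc_r^T\in\Hq^{J\times K},
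\qquad S_x=\{r: xa_r\ne0\}.
\]

\begin{theorem}[Contraction criterion]\label{thm:contr}
Let $k_A\ge2$ and $d=d_A([R])$. If
\begin{equation}\label{eq:W}
\rank\X(x)\ \ge\ \min\{|S_x|,\ R-d+2\}\qquad\text{for all } x\in\Hq^{1\times I},
\end{equation}
then \eqref{eq:dec} is essentially unique. If $d=R$, condition \eqref{eq:W} is also necessary.
\end{theorem}

Conjugation reverses products, so the same statement holds for the last mode. Over a field, the case $d=R$ is due to Jiang and Sidiropoulos \cite{JS}, and \eqref{eq:W} corresponds to the conditions of type W in \cite{DD}. Gubkin \cite{Gubkin} proved uniqueness over a field when the inequality holds for all coefficient vectors, rather than only for those of the form $xA$. Step 1 below is the counting argument behind Kruskal's permutation lemma \cite{Kruskal}.

\begin{proof}
Let $\X=\sum_{s=1}^{R'}a'_s\circ b'_s\circ c'_s$ have nonzero components, with $R'\le R$.

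\emph{Step 1: the first factor.} Let $U$ be the right span of the $a'_s$, and put $d'=\dim U$. If $xU=0$, then $\X(x)=0$, and \eqref{eq:W} gives $S_x=\emptyset$. So $U$ contains every $a_r$, and $d'\ge d\ge2$.

Call a subspace a \emph{flat} if it is spanned by a possibly empty set of the $a'_s$. For a flat $G$, put
\[
e(G)=|\{r:a_r\notin G\}|,\qquad e'(G)=|\{s:a'_s\notin G\}|.
\]
We show by downward induction on $\dim G$ that $e(G)\le e'(G)$ for every flat $G\ne U$.

If $\dim G=d'-1$, choose $x$ whose kernel meets $U$ exactly in $G$. Then $|S_x|=e(G)$ and
\[
\rank\X(x)\le e'(G)\le R'-d'+1\le R-d+1 ,
\]
so \eqref{eq:W} gives $e(G)\le e'(G)$.

If $\dim G\le d'-2$, let $G_1,\dots,G_q$ be the flats of dimension $\dim G+1$ that contain $G$. Then $q\ge2$. Each $a'_s\notin G$ lies in exactly one $G_l$, and each $a_r\notin G$ lies in at most one. Therefore
\[
(q-1)\,e(G)\le\sum_le(G_l)\le\sum_le'(G_l)=(q-1)\,e'(G),
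\]
which completes the induction.

Taking $G=0$ gives $R'=R$. Taking $G=a'_s\Hq$ then shows that this line contains at least as many columns of $A$ as of $A'$. Since $k_A\ge2$, it contains exactly one of each. After permutation and scaling, $a'_r=a_r$ for all $r$.

\emph{Step 2: the last factor.} If $|S_x|\le R-d+2$, then $\X(x)$ has rank exactly $|S_x|$. For such $x$, both $\{c_s^T\}_{s\in S_x}$ and $\{c_s'^T\}_{s\in S_x}$ are bases of the left row space of $\X(x)$.

Fix $r$, and extend $a_r$ by columns $a_z$, $z\in Z$, to a basis of the right span of $A$. Choose $x$ with $xa_r=1$ and $xa_z=0$ for $z\in Z$. Then $|S_x|\le R-d+1$, so
\[
c'_r=\sum_{s\in S_x}\gamma_sc_s .
\]
Let $s\in S_x\setminus\{r\}$. Since $a_s\notin a_r\Hq$, we can exchange some $z_0\in Z$ for $s$ and still have a basis. Let $x'$ be the corresponding row vector for the new basis. Then $r\in S_{x'}$, $s\notin S_{x'}$, and $c'_r$ lies in the left span of the columns of $C$ indexed by $S_{x'}$.

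Both $x$ and $x'$ annihilate the $d-2$ columns indexed by $Z\setminus\{z_0\}$, so $|S_x\cup S_{x'}|\le R-d+2$. For all but finitely many real $t$, this union equals $S_{x+tx'}$. The columns of $C$ that it indexes are therefore left independent. Comparing the two expansions of $c'_r$ gives $\gamma_s=0$. Thus $c'_r=\gamma_rc_r$, and after scaling $c'_r=c_r$ for all $r$.

\emph{Step 3: the middle factor.} With $r$ and $x$ as in Step 2, we now have $\sum_{s\in S_x}(xa_s)(b_s-b'_s)c_s^T=0$. The $c_s$ in this sum are left independent, so $b'_r=b_r$.

\emph{Step 4: necessity for $d=R$.} If \eqref{eq:W} fails, some $x$ with $|S_x|\ge2$ gives a matrix $M=\X(x)$ of rank at most one. Put $t_r=xa_r$ and $M_r=b_rc_r^T$, and assume without loss of generality that $t_1t_2\ne0$. Then
\[
\X=(a_1t_1^{-1})\circ M+\sum_{r\ge2}(a_r-a_1t_1^{-1}t_r)\circ M_r ,
\]
where $a\circ M$ has entries $a_iM_{jk}$. This representation has at most $R$ nonzero components. Since $A$ has full column rank, $a_2-a_1t_1^{-1}t_2$ is not a right multiple of any column of $A$. So uniqueness fails.
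\end{proof}

The next corollary describes the range of the criterion. Its main inequality is the one found for ordinary generic CP decompositions in \cite{DDgen}.

\begin{corollary}[Range of the contraction criterion]\label{cor:range}
Fix $A$ and $C$ with $k_A=d=\min\{I,R\}\ge2$ and $k_C=\min\{K,R\}$, and put $m=R-d+1$. If
\[
J\ge m+2\qquad\text{and}\qquad(J-m)(K-m)\ge d,
\]
then \eqref{eq:W} holds for almost every $B$.
\end{corollary}

\begin{proof}
Consider the nonzero vectors $t=xA$ with a fixed support $S$ of size $\omega$. Since $k_A=d$, we have $\omega\ge m$. Up to left scalars, these vectors form a semialgebraic set of real dimension at most $4(\omega-m)$.

For fixed $t$, the real-linear map $B\mapsto\sum_{r\in S}t_rb_rc_r^T$ is onto the matrices whose rows lie in the left span of the $c_r^T$, $r\in S$. This space can be identified with $\Hq^{J\times\kappa}$, where $\kappa=\min\{\omega,K\}$, and the identification preserves rank.

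If $\omega=m$, condition \eqref{eq:W} fails when the rank is less than $m$, which happens on a set of positive codimension. If $\omega>m$, it fails when the rank is at most $m$, which happens in real codimension $4(J-m)(\kappa-m)$. This exceeds $4(\omega-m)$: for $\kappa=\omega$ because $J-m\ge2$, and for $\kappa=K$ because $\omega-m<d$. In each case the union over $t$ of the exceptional sets has positive codimension.
\end{proof}

For $I=J=K=n\ge4$, Corollary~\ref{cor:range} covers $2\le R\le2n-1-\sqrt n$. For $I\ge R$ and $J\ge3$, it covers $2\le R\le(J-1)(K-1)$.

\section{Generic Essential Uniqueness}\label{sec:gen}

For generic factors, uniqueness persists much further. Put $D=I+J+K-2$, and let $\Delta_s$ be the dimension of the Zariski closure of the sums of $s$ ordinary rank-one tensors in $\C^{I\times J\times K}$. Then $\Delta_s\le\min\{sD,IJK\}$. We use three known results.
\begin{enumerate}
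\item[(F1)] If $I=J=K=n\ge4$, then $\Delta_s=\min\{s(3n-2),n^3\}$ for all $s$ (Lickteig \cite{Lickteig}).
\item[(F2)] If $s\le IJK/D-D$, then $\Delta_s=sD$ (Blomenhofer and Casarotti \cite[Theorem 1.1]{BC}).
\item[(F3)] Let $Y$ be an irreducible closed complex cone that spans its ambient space, and let $\sigma_s(Y)$ be the closure of the sums of $s$ points of $Y$. Suppose that the Gauss map of $\mathbb PY$ is generically finite and that $\dim\sigma_{R+1}(Y)=(R+1)\dim Y$. Then a general point of $\sigma_R(Y)$ is a sum of $R$ points of $Y$ in exactly one way, up to order (Massarenti and Mella \cite[Theorem 1.5]{MM}).
\end{enumerate}
In \cite{MM}, the conclusion of (F3) is the uniqueness of the span of the $R$ points. By the trisecant lemma, that span contains no further point of $\mathbb PY$, which gives the form stated here.

\begin{theorem}[Generic essential uniqueness]\label{thm:gen}
Let $I,K\ge2$ and $J\ge3$.
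\begin{enumerate}
\item[(a)] If $\Delta_{R+1}=(R+1)D$, then \eqref{eq:dec} is essentially unique for all $(A,B,C)$ outside a proper real algebraic subset. This applies whenever $R\le IJK/D-D-1$. For $I=J=K=n\ge4$, it applies whenever
\[
R\le\frac{n^3}{3n-2}-1 .
\]
\item[(b)] If $R>IJK/D$, then \eqref{eq:dec} fails to be essentially unique for all $(A,B,C)$ outside a proper real algebraic subset.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The two ranges follow from (F2) and (F1). For the main assertion, let $\mathbb M=\C^{2\times2}\cong\Hq\otimes_\R\C$, and let $Y\subseteq\mathbb M^{I\times J\times K}$ be the Zariski closure of the image of
\[
\phi:\mathbb M^I\times\mathbb M^J\times\mathbb M^K\to\mathbb M^{I\times J\times K},\qquad \phi(a,b,c)=(a_ib_jc_k)_{i,j,k}.
\]
This is an irreducible cone. It contains every array with a single nonzero entry, so it spans the ambient space. We verify the other two hypotheses of (F3).

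\emph{Step 1: dimensions.} The scaling action of $GL_2(\C)^2$ preserves $\phi$ and is free on the triples with $a_1$ and $c_1$ invertible. Hence $\dim Y\le4D$.

By assumption, the ordinary CP map with $R+1$ components has a Jacobian of rank $(R+1)D$ at some complex point. Regard the entries of this point as scalar matrices in $\mathbb M$. The differential of the corresponding sum of $R+1$ copies of $\phi$ then acts on each of the four matrix positions separately, and on each it is the ordinary Jacobian. Its rank is $4(R+1)D$. It follows that $\dim Y=4D$ and $\dim\sigma_{R+1}(Y)=(R+1)\dim Y$.

\emph{Step 2: the Gauss map.} Stack the blocks $a_i$ into $a\in\C^{2I\times2}$ and the blocks $c_k$ into $c\in\C^{2\times2K}$, so that $\phi(a,b,c)=(ab_jc)_{j\in[J]}$. By generic smoothness, $Y$ has a dense open subset $Y_0$ of smooth points $y=\phi(a,b,c)$ with the following properties:
\begin{itemize}
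\item the tangent space $T_yY$ is the image of the differential of $\phi$ at $(a,b,c)$;
\item $a$ and $c$ have rank two, and all $b_j$ are invertible;
\item only scalar matrices commute with both $b_1^{-1}b_2$ and $b_1^{-1}b_3$.
\end{itemize}
We show that points $y=\phi(a,b,c)$ and $y'=\phi(a',b',c')$ of $Y_0$ with the same tangent space are proportional.

Change coordinates in $\C^{2I}$ and $\C^{2K}$ so that $a$ and $c^T$ consist of the first two unit vectors. Then $T_yY$ consists of the tuples
\begin{equation}\label{eq:tangent}
\left(\begin{bmatrix}Z_j&b_jG\\ Hb_j&0\end{bmatrix}\right)_{j\in[J]},\qquad
Z_j\in\mathbb M,\quad G\in\C^{2\times(2K-2)},\quad H\in\C^{(2I-2)\times2}.
\end{equation}
For every $Z\in\mathbb M$, the tuple $(a'Zc',0,\dots,0)$ belongs to $T_{y'}Y=T_yY$. Its second member is zero and $b_2$ is invertible, so $G=0$ and $H=0$ in \eqref{eq:tangent}. Thus $a'Zc'$ is supported in the upper left block for every $Z$. After scaling, we may assume $a'=a$ and $c'=c$.

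Now $T_{y'}Y$ has the form \eqref{eq:tangent} with $b'_j$ in place of $b_j$. Since $I,K\ge2$, comparing the off-diagonal blocks gives $P,Q\in\mathbb M$ with $b'_j=b_jP=Qb_j$ for all $j$. Then
\[
b_1^{-1}b_jP=b_1^{-1}Qb_j=Pb_1^{-1}b_j ,
\]
so $P$ is scalar and $y'$ is proportional to $y$. The Gauss map of $\mathbb PY$ is therefore generically injective.

\emph{Step 3: return to quaternion factors.} By (F3), there is a nonzero polynomial on $(\mathbb M^{I+J+K})^R$ such that, outside its zero set, the $R$ components are nonzero and are the only $R$ points of $Y$ with their sum. The quaternion factors form a real form of this complex vector space, so the polynomial does not vanish identically on them. Any quaternion representation with at most $R$ components, padded with zeros, gives $R$ points of $Y$. Lemma~\ref{lem:equal} now proves (a).

(b) Outside a proper real algebraic subset, all columns are nonzero and the real map $(A,B,C)\mapsto\X$ has locally constant rank, at most $4IJK$. The fiber through such a point is locally a manifold of dimension at least
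\[
4R(I+J+K)-4IJK>8R .
\]
The factor triples obtained by permutation and scaling form a semialgebraic set of dimension at most $8R$, which cannot contain this manifold.
\end{proof}

For $10\times10\times10$ tensors, for example, condition \eqref{eq:old} requires $R\le10$. Corollary~\ref{cor:kruskal} reaches $R=14$, and Corollary~\ref{cor:range} reaches $R=15$. Theorem~\ref{thm:gen} gives generic uniqueness for $R\le34$ and generic nonuniqueness for $R\ge36$.

\section{Conclusion}\label{sec:concl}

With two-sided independence in the middle factor, the theorems of Kruskal and of Lovitz and Petrov hold for OS-QCP with their classical constants, and Kruskal's constant remains sharp. Essential uniqueness is characterized exactly when an outer factor has full column rank. For $n\times n\times n$ tensors with $n\ge4$, generic uniqueness holds to within one component of the parameter count.

The value $R=\lfloor n^3/(3n-2)\rfloor$ is not decided here. For three or more columns, Proposition~\ref{prop:tests} gives only sufficient tests for two-sided independence, and an efficient exact test would be useful. All results concern one prescribed multiplication order, so uniqueness for the order-ensemble model of \cite{Miao} remains open.

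\begin{thebibliography}{99}
\bibitem{BC} A.~Taveira Blomenhofer and A.~Casarotti, Nondefectivity of invariant secant varieties, arXiv:2312.12335.
\bibitem{CS} J.~H. Conway and D.~A. Smith, \emph{On Quaternions and Octonions}, A K Peters, 2003.
\bibitem{DL} L.~De Lathauwer, Decompositions of a higher-order tensor in block terms, Part II: Definitions and uniqueness, SIAM J. Matrix Anal. Appl. 30 (2008), 1033--1066.
\bibitem{Derksen} H.~Derksen, Kruskal's uniqueness inequality is sharp, Linear Algebra Appl. 438 (2013), 708--712.
\bibitem{DD} I.~Domanov and L.~De Lathauwer, On the uniqueness of the canonical polyadic decomposition of third-order tensors, Parts I and II, SIAM J. Matrix Anal. Appl. 34 (2013), 855--875 and 876--903.
\bibitem{DDgen} I.~Domanov and L.~De Lathauwer, Generic uniqueness conditions for the canonical polyadic decomposition and INDSCAL, SIAM J. Matrix Anal. Appl. 36 (2015), 1567--1589.
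\bibitem{DVED} I.~Domanov, N.~Vervliet, E.~Evert, and L.~De Lathauwer, Decomposition of a tensor into multilinear rank-$(M_r,N_r,\cdot)$ terms, SIAM J. Matrix Anal. Appl. 45 (2024).
\bibitem{Edmonds} J.~Edmonds, Minimum partition of a matroid into independent subsets, J. Res. Nat. Bur. Standards 69B (1965), 67--72.
\bibitem{FLMZ} J.~Flamant, X.~Luciani, S.~Miron, and Y.~Zniyed, Multilinear analysis of quaternion arrays: theory and computation, SIAM J. Matrix Anal. Appl. 47 (2026), 158--184; arXiv:2412.05409.
\bibitem{Gubkin} P.~Gubkin, On unique tensor rank decomposition of 3-tensors, arXiv:2112.13793.
\bibitem{JS} T.~Jiang and N.~D. Sidiropoulos, Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints, IEEE Trans. Signal Process. 52 (2004), 2625--2636.
\bibitem{KB} T.~G. Kolda and B.~W. Bader, Tensor decompositions and applications, SIAM Rev. 51 (2009), 455--500.
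\bibitem{Kruskal} J.~B. Kruskal, Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics, Linear Algebra Appl. 18 (1977), 95--138.
\bibitem{Lam} T.~Y. Lam, A general theory of Vandermonde matrices, Expo. Math. 4 (1986), 193--215.
\bibitem{Lickteig} T.~Lickteig, Typical tensorial rank, Linear Algebra Appl. 69 (1985), 95--120.
\bibitem{LP} B.~Lovitz and F.~Petrov, A generalization of Kruskal's theorem on tensor decomposition, Forum Math. Sigma 11 (2023), e27.
\bibitem{MM} A.~Massarenti and M.~Mella, Bronowski's conjecture and the identifiability of projective varieties, Duke Math. J. 173 (2024); arXiv:2210.13524.
\bibitem{Miao} J.~Miao, N.~Tang, M.~K. Ng, J.~Han, and K.~I. Kou, Order-specified quaternion CP decomposition: models, algorithms, and applications, arXiv:2610.29370.
\bibitem{Sivan} S.~Sivan, Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz--Petrov generalization, arXiv:2609.13693.
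\bibitem{Umeyama} S.~Umeyama, Least-squares estimation of transformation parameters between two point patterns, IEEE Trans. Pattern Anal. Mach. Intell. 13 (1991), 376--380.
\bibitem{Yang} M.~Yang, On partial and generic uniqueness of block term tensor decompositions, arXiv:1301.0920.
\bibitem{Zhang} F.~Zhang, Quaternions and matrices of quaternions, Linear Algebra Appl. 251 (1997), 21--57.
\end{thebibliography}

\end{document}
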